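# The Statistical Price of Bins in the Histogram Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** HL-Gauss treats regression as $k$-way classification with labels smoothed by a Gaussian of width $\sigma$. Finer bins reduce its discretization bias, and experiments have found no accompanying overfitting. This suggests that $\sigma$, rather than $k$, sets the effective number of classes. We show that this fails in the worst case for an unregularized softmax layer on $d\ge4$ fixed features. For sufficiently large $k$ and $n/d$, with $n,k\le\exp(1/(800\sigma^2))$, we construct a problem with three label values on which every sufficiently accurate minimizer of HL-Gauss on $n$ examples has expected test error $\Omega(\min\{1,dk/n\})$. On the same problem, clipped least squares and the unsmoothed histogram losses, with unused bins tied, have error $O(d\log n/n)$. The lower bound is tight up to a logarithm. We also show that, for fixed $d$, the sample size that protects exact minimizers for every number of bins is $\exp(\Theta(1/\sigma^2))$.

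## 1 Introduction

The histogram loss (HL) of Imani and White (2018) converts each regression label into a distribution over bins, fits a softmax by cross-entropy, and predicts the mean of the fitted histogram. Its Gaussian variant, HL-Gauss, often outperforms the squared error in supervised learning and reinforcement learning (Farebrother et al., 2024; Imani et al., 2026).

Imani et al. (2026) give three guarantees for this loss: a bound on its gradient, a bound of half a bin width on its bias, and a bound on the prediction error at training points. None of them worsens as bins are added. They also increase $k$ experimentally at fixed $\sigma$ to look for a bias-variance trade-off, and find none for HL-Gauss. There is a natural explanation. Bins much closer than $\sigma$ receive nearly the same targets, so on a unit interval the model should behave as if it had about $1/\sigma$ classes.

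This paper determines how far that observation can be turned into a guarantee. For an unregularized softmax layer on fixed features, and in the parameter range stated in the abstract, we show that

1. the worst-case sample complexity of HL-Gauss is $dk$ up to a logarithm, even when $k$ is far larger than $1/\sigma$;
2. smoothing causes this cost in our example, since the unsmoothed losses learn it at rate $d\log n/n$; and
3. smoothing does eventually remove the dependence on $k$, but for fixed $d$ only at sample size $\exp(\Theta(1/\sigma^2))$.

The closest lower bounds concern hard labels. Linear multiclass classification has sample complexity $dk$ up to logarithms (Daniely et al., 2012), but the hard instances use order $k$ different labels. Ours uses three, so its matrix of targets has rank at most three. Daniely et al. (2015) showed that some empirical risk minimizers generalize much worse than others by predicting unobserved labels. Here no good minimizer exists. In stochastic convex optimization, Shalev-Shwartz et al. (2009) and Feldman (2016) showed that empirical risk minimization can fail, and Burla and Livni (2026) made every minimizer fail in dimension linear in $n$. Those constructions design the loss. We obtain such a failure, with $O(n)$ parameters, for a prescribed loss in practical use.

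Soft labels that a linear model can match exactly are known to make learning very fast (Phuong and Lampert, 2019; Ghosh et al., 2026). Under a margin assumption, gradient descent on the cross-entropy has risk bounds logarithmic in $k$ (Schliserman and Koren, 2025). We assume neither. Chidambaram and Ge (2024) identified a different side effect of label smoothing, a preference for low-variance features. To our knowledge, it was not known that smoothing can multiply the sample complexity by nearly the number of classes.

## 2 The Histogram Loss on Fixed Features

We scale the support to $[0,1]$ and divide it into $k$ bins of width $w=1/k$ with centers $c_i$. A label $y$ becomes a probability vector $q_y$ in one of three ways.

- **HL-Gauss.** $q_y(i)$ is the mass of bin $i$ under $\mathcal N(y,\sigma^2)$ truncated to $[0,1]$.
- **HL-OneBin.** All mass is on the bin containing $y$.
- **HL-Projected.** The mass is split between the two nearest centers so that its mean is $y$.

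A model and its prediction at $x\in\mathbb R^d$ are
$$h_x=\operatorname{softmax}(Wx+\beta),\qquad f(x)=\sum_i c_i\,h_x(i).$$
This is the setting of the fixed-representation experiments of Imani et al. (2026). Given $n$ i.i.d. examples $(X_j,Y_j)$, the training objective is
$$F(h)=-\sum_{j=1}^n\sum_{i=1}^k q_{Y_j}(i)\log h_{X_j}(i).$$
An *$\varepsilon$-minimizer* is a model with $F(h)\le\inf F+\varepsilon$. We write $\hat R$ and $R$ for the training and test mean squared errors of $f$.

A model is *tied* if all bins that receive no target mass share the same weights and bias. By symmetry, gradient descent from zero produces tied models.

## 3 Theoretical Analysis

We first state the lower bound and describe the example behind it. We then give two upper bounds that limit how much it can be strengthened. The proofs are in Appendix A.

### 3.1 Overfitting with Many Bins

The parameter $r$ below is the distance into the Gaussian tail that the example uses.

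**Proposition 1 (Overfitting of HL-Gauss).** *For every $\theta\in(0,1/2]$ there is a constant $C$ with the following property. Suppose that $d\ge4$, $\sigma\le r\le1/20$, and*
$$rk\ge C,\qquad n\ge Cd/r^2,\qquad \max(n,k)\le e^{1/(800\sigma^2)}.$$
*Let*
$$Q=\max(n,k)\,e^{r^2/(2\sigma^2)},\qquad p=\min\Big\{1,\frac{rdk}{Cn}\Big\}.$$
*There is a distribution with inputs in $\mathbb R^d$ and three label values in $[0.1,0.9]$ for which the following hold.*

1. *With probability at least $(1-\theta)p$ over the training set and an independent test pair $(X,Y)$, every $Q^{-18}$-minimizer of HL-Gauss has $f(X)\ge Y+1/3$.*
2. *Any $1$-minimizer of HL-Gauss has $\mathbb E\hat R\le Cd\log n/(r^2n)$.*
3. *Affine least squares clipped to $[0,1]$, and any tied $1$-minimizer of HL-OneBin or HL-Projected, have $\mathbb ER\le Cd\log n/(r^2n)$.*

Taking $r=1/20$ gives $\mathbb ER=\Omega(\min\{1,dk/n\})$. When $n\le dk/(20C)$, the prediction misses by a third of the support with probability at least $1-\theta$.

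Taking $r=\sigma$ shows that the effect does not depend on fitting exponentially small tails. The required accuracy is then inverse polynomial in $n$ and $k$, and the error is $\Omega(\min\{1,d\sigma k/n\})$. Here $\sigma k$ is the number of bins within one standard deviation. These are the bins that the intuition in Section 1 treats as a single class.

### 3.2 The Example

Let $y_0$ be a bin center in $[0.1,0.11]$, and set $y_1=1-y_0$ and $y_2=y_1-\sigma^2$. The parameters are
$$\zeta=\frac\theta{20},\quad B=\Big\lfloor\frac d4\Big\rfloor,\quad L=\Big\lceil\frac{3\cdot10^5}{\theta r^2}\Big\rceil,\quad \nu=\min\Big\{\frac nB-8L,\ \frac{\zeta^3rk}{800}\Big\},$$
$$\gamma=\frac r\nu,\qquad M=\frac{100\log Q}{(\zeta\gamma)^2},\qquad T=LQ^{12}.$$

Each input is supported on one of $B$ disjoint blocks of four coordinates. Within a block, let $e_1,\dots,e_4$ be the standard basis, and define
$$e_5=e_1+QM(e_1-e_4),\qquad \lambda(s)=(1-s^2/Q)^{-1},$$
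$$x(s)=e_1+\lambda(s)\big[T(e_2-e_1)+2Ms(e_3-e_1)+Ms^2(e_4-e_1)\big],\qquad s\in[0,1].$$
The coordinates of each of these points sum to one.

Each block has *ordinary* examples $(x(s),y_0)$, with $s$ uniform on $[0,r]$ and total probability $\nu/n$. It also has seven rare *anchors*:

| Input | $e_1$ | $e_2$ | $e_3$ | $e_3$ | $e_4$ | $e_4$ | $e_5$ |
|---|---|---|---|---|---|---|---|
| Label | $y_0$ | $y_1$ | $y_0$ | $y_2$ | $y_0$ | $y_1$ | $y_1$ |
| $n\times$ probability | $L$ | $L$ | $L$ | $L$ | $2L$ | $L$ | $L$ |

Any remaining probability goes to the ordinary example $(x(1),y_0)$ in the first block.

The mechanism is as follows. Along the curve $x(s)$, the logit of a bin near the wrong label $y_1$ is essentially a narrow concave parabola in $s$. The anchors at $e_3$ and $e_4$ determine its peak and curvature. Because $q_{y_2}(i)/q_{y_1}(i)$ changes slightly from bin to bin, each such bin peaks at a different place.

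The anchors at $e_1$ and $e_2$ push every parabola upward until an ordinary training point stops it. A parabola whose peak lies between two training points then rises far above the correct bins in that gap. Each bin can spoil one gap per block, for a total of order $rdk$ gaps. Finally, $e_5$ places the spoiled test points inside the convex hull of the training inputs, which lets us control every approximate minimizer.

### 3.3 Upper Bounds

**Proposition 2 (Bound for all models).** *For any distribution on $\mathbb R^d\times[0,1]$, any fixed centers in $[0,1]$, and $n\ge2$,*
$$\mathbb E\sup_h\,(R-2\hat R)=O\Big(\frac{dk\log n}{n}\Big).$$

This follows from a standard counting argument and makes no use of the targets. Proposition 1 shows that, in its range, minimizing HL-Gauss improves on it by at most a logarithm. The next result shows that an exponential limit on that range is necessary.

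**Proposition 3 (Bound independent of the number of bins).** *There is an absolute constant $C'$ such that, for all $k$, $\sigma>0$, $\theta\in(0,1/2]$ and all distributions on $\mathbb R^d\times[0,1]$, the exact minimizers of HL-Gauss satisfy*
$$\mathbb E\sup_{h\in\arg\min F}(R-\hat R)\le\theta\qquad\text{whenever}\qquad n\ge\big(2d\,e^{1/\sigma^2}/\theta\big)^{C'd}.$$

Neither the inputs nor the weights are assumed bounded.

Let $n^*(d,k,\sigma)$ be the least sample size from which on $\mathbb E\sup_{h\in\arg\min F}(R-2\hat R)\le1/20$ holds for HL-Gauss under every distribution.

**Corollary 4 (Sample complexity).** *Let $d\ge4$. If $k/\log d$ exceeds an absolute constant and $dk\le e^{1/(800\sigma^2)}$, then*
$$\Omega(dk)\le n^*(d,k,\sigma)\le O(dk\log(dk)).$$
*For fixed $d$ and $\sigma\to0$, we have $\sup_k n^*(d,k,\sigma)=\exp(\Theta(1/\sigma^2))$.*

### 3.4 Consequences and Limitations

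These results limit how far the guarantees of Imani et al. (2026) can be extended. In the range of Proposition 1, any distribution-free extension of their prediction bound to test points needs an additive term of order $\min\{1,dk/n\}$. Their bias bound therefore cannot be driven to zero at no statistical cost.

Their gradient bound is independent of $k$, but the associated stability guarantees weaken with training time (Hardt et al., 2016). For $d=4$ and $r=\sigma$, gradient descent exhibits the failure in Proposition 1 after polynomially many steps (Appendix A.4).

**Limitations.** The example depends on $n$, $k$ and $\sigma$, and it forces large weights. It survives any invertible affine preprocessing, but tuned weight decay, early stopping or learned features may avoid it. The constants are large, so the result describes scaling and makes no numerical prediction for $k=100$.

## 4 Conclusion and Future Work

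Gaussian smoothing makes the targets of neighboring bins similar, but each bin keeps its own weights. Small differences between their targets can be enough for each bin to overfit separately. This supports the advice of Imani et al. (2026) to keep the bin width comparable to $\sigma$. Their simulations show that the discretization bias is already negligible there, while finer bins can increase the required sample size linearly.

Three questions remain open: whether the logarithm in Corollary 4 is needed, whether the exponent in Proposition 3 must grow with $d$, and which natural conditions on the features give sample complexity of order $d/\sigma$.

## Appendix A. Proofs

Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $o(1)$ refers to $Q\to\infty$. Operations on vectors are entrywise. We write $q_0,q_1,q_2$ for the targets of $y_0,y_1,y_2$.

In A.1–A.4 we take $C$ large. This makes $Q$, $rk$ and $\nu$ large and $\sigma$ small. We will use
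$$Q\le e^{1/(400\sigma^2)},\qquad w\le\zeta^3\gamma/800,\qquad 1\le M\le Q^3.\tag{1}$$

### A.1 The Gaussian Targets

**Lemma 5.** *The following hold.*

- *(a) $\sum_i\min\{q_0(i),q_1(i)\}\le Q^{-24}$.*
- *(b) If $c_i\le1/2$, then $q_1(i)\le q_0(i)$.*
- *(c) If $|c_i-y_1|\le r$, then $q_1(i)\ge1/Q$.*
- *(d) There is $\kappa_0$ with $|\kappa_0|\le\sigma^2$ such that $\ell_i=\log(q_2(i)/q_1(i))$ satisfies $|\ell_i-(y_1-c_i+\kappa_0)|\le w/2$ for all $i$. In particular, $|\ell_i|\le1$.*

*Proof.* The truncation constants satisfy $Z_0=Z_1$, and all three are at least $1-e^{-0.005/\sigma^2}$.

Bins with $c_i\ge1/2$ are at distance at least $0.385$ from $y_0$, and the others are at least that far from $y_1$. The sum in (a) is therefore at most $2e^{-0.074/\sigma^2}\le e^{-0.06/\sigma^2}\le Q^{-24}$.

In (b), the bin center is at least as close to $y_0$ as to $y_1$. In (c), at least half of the bin lies within $r$ of $y_1$, where the density is at least $2e^{-r^2/(2\sigma^2)}$.

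For (d), the ratio of the two densities at $z$ is $\exp(y_1-z+\kappa_0)$ with $\kappa_0=-\sigma^2/2+\log(Z_1/Z_2)$. ∎

### A.2 The Fit on the Training Set

Since the coordinates of each input sum to one, the bias can be absorbed into $W$. The objective then splits over blocks, and an $\varepsilon$-minimizer is an $\varepsilon$-minimizer on each block.

Fix a block. Call it *balanced* if each anchor count is within a factor $1\pm r/100$ of its expectation. Assume the block is balanced and contains ordinary points $x(s_1),\dots,x(s_N)$ with $N\ge1$. Let $n_l$ be the number of examples at $e_l$, and set
$$\lambda_j=\lambda(s_j)\in[1,1+2/Q],\qquad\Lambda=\sum_j\lambda_j\le2Q,\qquad\tau=\frac{n_1n_2}{(n_1+n_2)T}\in\big[\tfrac13Q^{-12},Q^{-12}\big].$$

The average targets over $\{e_1,e_2\}$, at $e_3$, and at $e_4$ are
$$m=\frac{q_0+\alpha q_1}{1+\alpha},\qquad m_3=\frac{q_0+\alpha_3q_2}{1+\alpha_3},\qquad m_4=\frac{q_0+\alpha_4q_1}{1+\alpha_4},$$
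where $\alpha,\alpha_3,2\alpha_4\in[e^{-r/45},e^{r/45}]$. By Lemma 5(d), each of these vectors is within constant factors of $q_0+q_1$. Define
$$\rho=\frac{\alpha q_1}{q_0+\alpha q_1},\qquad a=\log\frac{q_0+\alpha_3q_2}{q_0+\alpha q_1},\qquad b=\log\frac{q_0+\alpha q_1}{q_0+\alpha_4q_1}.$$

Let $\bar a_i=\ell_i+\log(\alpha_3/\alpha)$ and $\bar b=\log(\alpha/\alpha_4)\in[0.69,0.70]$. Then $a_i=\log(1-\rho_i+\rho_ie^{\bar a_i})$ and $b_i=-\log(1-\rho_i+\rho_ie^{-\bar b})$. Both are $O(1)$-Lipschitz in $\rho_i$, and the second is convex. Hence
$$|a_i|=O(\rho_i),\qquad0<b_i\le\bar b\rho_i,\qquad|a_i-\bar a_i|+|b_i-\bar b|=O(1-\rho_i).\tag{2}$$
Lemma 5(a) gives
$$\delta:=\langle q_0,\rho\rangle=\alpha\langle q_1,1-\rho\rangle=O(Q^{-24}).\tag{3}$$

**A reference model.** Let $V_i=1-\rho_i+\rho_i\tau/(\alpha\Lambda)$. By concavity, $-14\rho_i\log Q\le\log V_i\le0$. Put
$$u_{ij}=t_i+M(2a_is_j-b_is_j^2),\qquad\omega_j(i)=\frac{e^{\lambda_ju_{ij}}}{\Lambda V_i},$$
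where $t_i$ is the unique number for which $\sum_j\lambda_j\omega_j(i)=1$.

This choice makes $V_i$ a weighted average of the numbers $e^{\lambda_ju_{ij}}$. Thus
$$\max_ju_{ij}\ge\log V_i,\qquad\min_ju_{ij}\le0.\tag{4}$$
By (1) and (2), $u_{ij}$ varies by $O(Q^3\rho_i)$ over $j$. It follows that
$$|t_i|=O(Q^3),\qquad|\log(\Lambda\omega_j(i))|=O(Q^3\rho_i).\tag{5}$$

Let $h^\circ$ have logits $\log m$, $\ \log m+t/T$, $\ \log m+a$ and $\log m-b$ at $e_1,\dots,e_4$. It predicts $m,m_3,m_4$ at $e_1,e_3,e_4$. Its predictions at $x(s_j)$ and at $e_5$ are proportional to
$$g_j=\omega_j(\Lambda q_0+\tau q_1)\qquad\text{and}\qquad g_*=(q_0/\alpha+q_1)\,e^{-QM(\bar b-b)}.$$

The next lemma uses the classical fact, underlying maximum-entropy duality, that the objective sees the targets only through their moments (Della Pietra et al., 1997). We change the targets, without changing these moments, until $h^\circ$ nearly matches them.

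**Lemma 6.** *There are probability vectors $\tilde q_x$, one for each training input $x$ in the block, such that*
$$\tau\omega_jq_1\le\tilde q_{x(s_j)}\le q_0+q_1,\quad\tilde q_{e_1}=(1+o(1))m,\quad\tilde q_{e_4}=(1+o(1))m_4,\quad\tilde q_{e_5}=q_1.$$
*If the loss of $h$ on the block exceeds that of $h^\circ$ by at most $Q^{-18}$, then for all these $x$ and all $i$,*
$$\Big|\sqrt{h_x(i)}-\sqrt{\tilde q_x(i)}\Big|=O(Q^{-9}).\tag{6}$$

*Proof.* **New targets.** Let $\vartheta_j=\tau\langle\omega_j,q_1\rangle$, so that $\sum_j\lambda_j\vartheta_j=\tau$. Define
$$\tilde q_{x(s_j)}=(1-\vartheta_j)q_0+\tau\omega_jq_1=:q_0+\Delta_j.$$
The entries of each $\Delta_j$ sum to zero, and
$$\sum_j\lambda_j\Delta_j=\tau(q_1-q_0),\qquad\sum_j\lambda_j|\Delta_j|\le\tau(q_0+q_1).$$

Keep the target at $e_5$. For $l\le4$, let $\tilde q_{e_l}$ be the average target at $e_l$ minus $n_l^{-1}\sum_jx_l(s_j)\Delta_j$. This preserves the matrix $\sum qx^\top$, summed over the examples of the block, so it preserves the loss of every model.

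We have $x_2(s_j)=\lambda_jT$ and $x_1(s_j)=-\lambda_jT+O(M)$, while $x_3(s_j)$ and $x_4(s_j)$ are $O(M)$. By the choice of $\tau$, $\tilde q_{e_2}=m$. The vectors $\tilde q_{e_1},\tilde q_{e_3},\tilde q_{e_4}$ equal $m,m_3,m_4$ up to entrywise relative error $O(Q^{-9}/n_l)$. In particular, they are probability vectors.

The loss on the block is therefore a constant plus $\sum\mathrm{KL}(\tilde q_x\|h_x)$, summed over its examples. We show that this sum is $O(Q^{-18})$ for $h^\circ$.

**The points $e_1,\dots,e_4$.** Since $\mathrm{KL}\le\chi^2$, the points $e_1,e_3,e_4$ contribute $O(Q^{-18})$. By Hoeffding's lemma and (5), $e_2$ contributes at most $n_2\|t\|_\infty^2/(2T^2)=O(Q^{-18})$.

**The ordinary points.** For positive vectors, let $D(q\|g)=\sum_i[q_i\log(q_i/g_i)-q_i+g_i]$. If $q$ is a probability vector, then $\mathrm{KL}(q\,\|\,g/\|g\|_1)\le D(q\|g)$. By the log-sum inequality, adding the same nonnegative vector to both arguments does not increase $D$. Hence
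$$\begin{aligned}\mathrm{KL}(\tilde q_{x(s_j)}\|h^\circ_{x(s_j)})&\le D\big((1-\vartheta_j)q_0\,\|\,\Lambda\omega_jq_0\big)\\&\le\vartheta_j^2+\langle q_0,|\log(\Lambda\omega_j)|\rangle+\langle q_0,\Lambda\omega_j-1\rangle.\end{aligned}$$
Multiply by $\lambda_j\ge1$ and sum over $j$. The last terms cancel exactly. By (3) and (5), the total is at most $\tau^2+O(\Lambda Q^3\delta)=O(Q^{-20})$.

**The point $e_5$.** By (2) and (3),
$$\langle q_1,\log(q_1/g_*)\rangle\le QM\langle q_1,\bar b-b\rangle=O(QM\delta).$$
By (2) and convexity, $e^{-QM(\bar b-b_i)}\le e^{-QM\bar b(1-\rho_i)}\le\rho_i+e^{-QM\bar b}$. So $\|g_*\|_1\le1+O(\delta+e^{-Q/2})$. The at most $Q$ examples at $e_5$ thus contribute $O(Q^{-19})$.

The sum for $h$ is then also $O(Q^{-18})$. Inequality (6) follows from $\sum_i(\sqrt{q_i}-\sqrt{h_i})^2\le\mathrm{KL}(q\|h)$. ∎

### A.3 The Prediction Between Training Points

**Lemma 7.** *In a balanced block, let $s_-<s_+$ in $[0,r]$ be consecutive parameters of ordinary training points. Suppose that $s-s_-$ and $s_+-s$ both lie in $[\zeta\gamma,\gamma/\zeta]$. Then every model satisfying (6) has $f(x(s))\ge1/2-O(1/Q)$.*

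*Proof.* **A convex combination.** From the definitions,
$$x(s)/\lambda(s)=e_1+T(e_2-e_1)+2Ms(e_3-e_1)-(s^2/Q)\,e_5.$$
Interpolating linearly between $s_-$ and $s_+$ gives
$$x(s)=\pi_-x(s_-)+\pi_+x(s_+)+\pi_*e_5,\qquad\pi_*=\frac{\lambda(s)(s-s_-)(s_+-s)}Q,$$
with $\pi_\pm\ge0$. Summing coordinates shows that the three weights sum to one. Moreover, $100\log Q/(QM)\le\pi_*\le1/Q$. Since the logits are affine, $h_{x(s)}$ is proportional to
$$S=h_{x(s_-)}^{\pi_-}\,h_{x(s_+)}^{\pi_+}\,h_{e_5}^{\pi_*}.$$

**One wrong bin has a large score.** Let $\bar s=(s_-+s_+)/2$ and $\kappa_1=\kappa_0+\log(\alpha_3/\alpha)$, so $|\kappa_1|\le r/10$. Choose the bin $i$ whose center is nearest to $y_1+\kappa_1-\bar b\bar s$.

Then $|c_i-y_1|\le r$, so $q_1(i)\ge1/Q$, and (3) gives $1-\rho_i=O(Q^{-23})$. Lemma 5(d) gives $|\bar a_i-\bar b\bar s|\le w$. By (2), we have $b_i\ge0.68$, and the peak $\mu=a_i/b_i$ of the parabola $2a_is-b_is^2$ satisfies $|\mu-\bar s|\le2w$.

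In particular, $\mu\in[s_-,s_+]$, so $\max_ju_{ij}$ is attained at $s_-$ or $s_+$. By (1), the values at these two points differ by
$$2Mb_i(s_+-s_-)|\mu-\bar s|\le8M\gamma w/\zeta\le\log Q.$$
By (4), both values are at least $\log(V_i/Q)$. For both indices $j$, since $V_i\ge Q^{-14}$,
$$\omega_j(i)\ge\frac{(V_i/Q)^{\lambda_j-1}}{Q\Lambda}=\Omega(Q^{-2}).$$
Hence $\tilde q_{x(s_\pm)}(i)=\Omega(Q^{-15})$, while $\tilde q_{e_5}(i)\ge1/Q$. Inequality (6) now gives
$$S(i)=\Omega(Q^{-15}).$$

**Every bin $l$ with $c_l\le1/2$ has a small score.** Suppose first that $m(l)\le Q^{-17}$. Lemma 6 gives $h_{x(s_\pm)}(l)=O(Q^{-17})$. Since $\pi_-+\pi_+\ge1-1/Q$, we get $S(l)=O(Q^{-17})$.

Suppose instead that $m(l)>Q^{-17}$. By (6), at both $l$ and $i$ the vectors $h_{e_1}$ and $h_{e_4}$ equal $m$ and $m_4$ up to factors $1+o(1)$. Lemma 5(b) gives $\rho_l\le0.51$, so $b_l\le0.36$. Now $h_{e_5}\propto h_{e_1}(h_{e_1}/h_{e_4})^{QM}$, and $\log(m/m_4)$ equals $b$ plus a constant. Therefore
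$$\log h_{e_5}(l)\le\log\frac{h_{e_5}(l)}{h_{e_5}(i)}\le O(\log Q)+QM\big(b_l-b_i+o(1)\big)\le-\frac{QM}4.$$
This gives $S(l)\le h_{e_5}(l)^{\pi_*}\le Q^{-25}$.

There are at most $Q$ bins, so $h_{x(s)}$ gives total mass $O(1/Q)$ to those with $c_l\le1/2$. ∎

### A.4 Proof of Proposition 1

**Statement 1.** The test example comes from the uniform part of some block with probability $B\nu/n$. For large $C$ this is at least $(1-\theta/4)p$. Condition on this event and on the block, and let $s$ be the test parameter.

By Chebyshev's inequality, the block is unbalanced with probability at most $7\cdot10^4/(r^2L)\le\theta/4$.

The parameter $s$ is within $\gamma/\zeta$ of an end of $[0,r]$ with probability at most $2/(\zeta\nu)\le\zeta$. Otherwise, consider either side of $s$. A subinterval of $[0,r]$ of length $v$ receives each training example with probability $v/(\gamma n)$. The nearest training parameter on that side is thus closer than $\zeta\gamma$ with probability at most $\zeta$. There is none within $\gamma/\zeta$ with probability at most $e^{-1/\zeta}\le\zeta$.

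These spacing failures total at most $5\zeta=\theta/4$. With probability at least $(1-\theta/2)(1-\theta/4)p\ge(1-\theta)p$, Lemmas 6 and 7 therefore apply to all $Q^{-18}$-minimizers at once. They give $f(X)\ge1/2-O(1/Q)\ge y_0+1/3$.

**Statement 2.** Let $K$ count the training labels different from $y_0$, so $\mathbb EK=4LB=O(d/(\theta r^2))$. The following argument applies to all three histogram losses.

Constant models can approach the average target $\bar q$. A label $y$ that occurs $n_y$ times has $\mathrm{KL}(q_y\|\bar q)\le\log(n/n_y)$. Hence every $1$-minimizer satisfies
$$\sum_j\mathrm{KL}(q_{Y_j}\|h_{X_j})\le K(\log n+1)+1.$$
By Pinsker's inequality, as in the prediction bound of Imani et al. (2026), each divergence bounds the squared difference between the two means.

The mean of the target for $y_0$ is exactly $y_0$ for HL-OneBin and HL-Projected. For HL-Gauss, the bins in $[0,2y_0]$ are symmetric about $y_0$, so the mean is within $O(e^{-0.005/\sigma^2})=O(n^{-4})$ of $y_0$. Each of the other $K$ examples has squared error at most one. Thus $\hat R=O((K+1)\log n/n)$.

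**Statement 3.** Under HL-OneBin or HL-Projected, the three labels use at most four bins. In a tied model, the remaining bins act as a single bin located at their average center. Proposition 2 with at most five bins, together with the bound on $\hat R$ above, proves the claim.

Least squares has $\hat R\le K/n$ by comparison with the constant $y_0$, and clipping does not increase $\hat R$. The last paragraph of A.5 transfers this bound to $R$. ∎

**Gradient descent.** Let $d=4$ and $r=\sigma$, so that there is one block and $1/\sigma^2\le n\le Q$. The parameters $W^\circ$ of $h^\circ$ have norm $Q^{O(1)}$, and $\nabla F$ has Lipschitz constant $\Gamma=Q^{O(1)}$. After $t$ steps of size $1/\Gamma$ from zero, the standard bound for smooth convex functions gives $F(h)-F(h^\circ)\le\Gamma\|W^\circ\|^2/(2t)$. This comparison is all that Lemma 6 needs, so Statement 1 holds for every iterate after $Q^{O(1)}$ steps.

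### A.5 Proof of Proposition 2

We may assume $k\le n$. Fix $2n$ examples. At each input, compare every difference of two logits with the thresholds $t/n$, for integers $0\le t\le\lceil n\log(nk)\rceil$. These comparisons define $H=n^{O(1)}$ hyperplanes in a parameter space of dimension $(d+1)k$. They have at most $(2H+1)^{(d+1)k}$ sign patterns.

Two models with the same pattern share a most likely bin at each input. Their probabilities relative to that bin either agree up to a factor $e^{1/n}$ or are both at most $1/(nk)$. Their predictions therefore differ by $O(1/n)$. So the vectors of squared errors have a sup-norm $O(1/n)$-cover $\mathcal G\subset[0,1]^{2n}$ with $\log|\mathcal G|=O(dk\log n)$.

We apply offset symmetrization (Liang et al., 2015). Let $g_j$ and $g_j'$ be the errors on the sample and on an independent copy, and let $\epsilon_j$ be random signs. Then
$$\mathbb E\sup_h(R-2\hat R)\le\frac1n\,\mathbb E\max_{g\in\mathcal G}\sum_j\Big[\tfrac32\epsilon_j(g_j'-g_j)-\tfrac12(g_j'+g_j)\Big]+O(1/n).$$
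Since $(g_j'-g_j)^2\le g_j'+g_j$, the exponential of $4/9$ times the sum has expectation at most one over the signs. The expected maximum is thus at most $\frac94\log|\mathcal G|$. ∎

For clipped affine predictors, compare the affine function with the thresholds $0,1/n,\dots,1$. The same argument gives $\mathbb E\sup(R-2\hat R)=O(d\log n/n)$.

### A.6 Proof of Proposition 3

**The logits are bounded on average.** Let $\kappa=e^{1/(2\sigma^2)}$, so that $\kappa^{-1}\le kq_y(i)\le\kappa$. Append a constant coordinate to the inputs, and let $d'=d+1$. Write the logits of a minimizer as linear functions $v_i$ with $\sum_iv_i=0$. Abbreviate $q_{ij}=q_{Y_j}(i)$ and $h_{ij}=h_{X_j}(i)$, and put
$$A_j=\log\Big(\frac1k\sum_ie^{v_i(X_j)}\Big)\ge0,\qquad g_{ij}=A_j-v_i(X_j)=-\log(kh_{ij}).$$

Comparison with the uniform model gives $\sum_{ij}q_{ij}g_{ij}\le0$. The negative parts satisfy $g_{ij}^-\le kh_{ij}$. Hence
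$$\sum_jA_j=\frac1k\sum_{ij}g_{ij}\le\kappa\sum_{ij}q_{ij}g_{ij}^+\le\kappa\sum_{ij}q_{ij}g_{ij}^-\le\kappa^2n.$$

Stationarity gives $\sum_j(h_{ij}-q_{ij})X_j=0$ for each $i$. The constant coordinate yields $\sum_jkh_{ij}\le\kappa n$. Since $v_i(X_j)\le A_j+kh_{ij}$, we get $\sum_jv_i(X_j)^+\le2\kappa^2n$. Applying $v_i$ to the stationarity equation yields
$$\sum_jkq_{ij}v_i(X_j)=\sum_jkh_{ij}\big(A_j+\log(kh_{ij})\big)\ge-n.$$
So $\sum_jv_i(X_j)^-\le3\kappa^4n$, and therefore
$$\frac1n\sum_j|v_i(X_j)|\le5\kappa^4\qquad\text{for every }i.$$

**Most inputs have all logits bounded.** The left side is a norm on the linear functions on the span of the training inputs. An Auerbach basis for this norm consists of at most $d'$ functions $\psi_l$ of norm one, such that the coefficients of any function are bounded by its norm. Thus $\max_i|v_i(X_j)|\le5\kappa^4\sum_l|\psi_l(X_j)|$. By Markov's inequality, all but a fraction $\theta$ of the training inputs satisfy
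$$\max_i|v_i(X_j)|\le G:=5\kappa^4d'/\theta.$$

**A partition determined by few examples.** Among these inputs, choose a basis of their span with maximal volume, as in Awerbuch and Kleinberg (2004). By Cramer's rule, they all have coefficients in $[-1,1]$ in this basis.

Divide the coefficient cube into a grid of side at most $\theta/(d'G)$, and divide the label range into intervals of length at most $\theta$. On each product cell, every logit varies by at most $\theta$, so the squared error varies by $O(\theta)$. The complement forms one more cell, with empirical mass at most $\theta$. There are $H=O(d'G/\theta)^{d'+1}$ cells, and
$$R-\hat R=O(\theta+\mathrm{TV}),$$
where $\mathrm{TV}$ is the total variation distance between the true and empirical cell probabilities.

The partition is determined by an ordered tuple of at most $d'$ training examples. For a fixed tuple of indices, the other examples are independent of it. Hoeffding's inequality and a union bound over $(n+1)^{d'}$ tuples and $2^H$ unions of cells give
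$$\mathbb E\max\mathrm{TV}=O\Big(\sqrt{(H+d'\log n)/n}\Big).$$
This is $O(\theta)$ at the stated sample size. Rescaling $\theta$ by a constant completes the proof. ∎

### A.7 Proof of Corollary 4

Propositions 2 and 3 give the upper bounds. For the first lower bound, apply Proposition 1 with $\theta=1/4$, $r=1/20$ and $n=\lfloor dk/(20C)\rfloor$. Then $p=1$, so $\mathbb ER\ge1/12$, while $\mathbb E\hat R=O(\log(dk)/k)<1/100$. Hence $n^*>n$. For the second lower bound, take $k=\lfloor e^{1/(800\sigma^2)}/d\rfloor$. ∎
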